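# Shallow Decision Trees Are Learnable in Almost Polynomial Time under an Explicit Product Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothed analysis shows that each decision tree is easy to learn under most product distributions. We ask how easy a single product distribution can make *all* trees. We show that when every bit has bias $\frac14\big(1+\sqrt{1-1/k}\big)$, every tree of depth $k$, and in particular every $k$-junta, can be learned exactly from random examples in time $k^{O(k)}\mathrm{poly}(n)$. For $k=\log n$ this is $n^{O(\log\log n)}$, instead of the classical $n^{O(\log n)}$. We also prove a matching lower bound: under every product distribution with biases bounded away from $0$ and $1$, learning $k$-juntas from statistical queries has complexity $k^{\Omega(k)}$, for $k\le\log n$.

## 1 Introduction

Decision trees of depth $k$ over $n$ Boolean variables can be learned from random examples in time $n^{O(k)}$ [6]. Reducing the exponent to $o(k)$ is a long-standing problem, even under the uniform distribution, and even for $k$-juntas, which are functions of only $k$ of the variables. One way around this difficulty is to fix the target and then perturb the biases of the bits at random [7]. Each target is then easy under most distributions, but the good distributions depend on the target.

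In this paper we fix the distribution first, and require the learner to succeed on every target. Arpe and Mossel [1] pointed out that no explicit distribution was known under which $k$-juntas are learnable in time $t(k)\,\mathrm{poly}(n)$, for any function $t$. They proved that such biased distributions exist, without bounding $t$, and left lower bounds on $t$ for future work. We give an explicit distribution, with bias close to $\frac12$, for which $t(k)=k^{O(k)}$, and our algorithm learns all trees of depth $k$. We then show that for statistical query algorithms, which include ours, no product distribution with biases bounded away from $0$ and $1$ does better.

The algorithm uses the fact that the mean of a tree is an integer polynomial in the bias. Our bias is a quadratic irrational whose algebraic conjugate is about $\frac{1}{8k}$. An accurate estimate of a mean determines it exactly, and hence determines the mean at the conjugate bias. So the learner can compute statistics of a very sparse distribution from which it has seen no examples. Under that distribution a greedy search succeeds.

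**Related Work** Under the uniform distribution, juntas can be learned in time about $n^{0.7k}$ [12], improved to about $n^{0.6k}$ in [15], and statistical query algorithms need $n^{\Omega(k)}$ [2]. Without distributional assumptions, logarithmic juntas are hard to learn under quantitative forms of the LWE assumption [16]. Kalai and Teng [7] note that worst-case learning of trees is no better understood under other bounded product distributions. We know of no published $n^{o(k)}$ algorithm for depth-$k$ trees under any of them.

In the smoothed model there are polynomial-time algorithms for trees [7], for DNF formulas [8], and for juntas under Markov random fields [5]. All of these choose the target before the perturbation. Mossel, O'Donnell and Servedio [12] observed that outside a null set of product distributions, every junta is correlated with each of its relevant variables. These correlations may be extremely small. Our lower bound shows that the observation cannot yield a $\mathrm{poly}(2^k,n)$ statistical query algorithm under any bounded product distribution.

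The closest work is [1]. Besides the existence result above, it learns juntas in time $k^{O(k)}\mathrm{poly}(n)$ given examples from $k$ distributions with well-separated biases. We obtain this running time from one distribution, and for trees.

We use several known tools. Viewing the mean of a target, or of its restrictions, as a polynomial in the biases is the basic device of [1, 3, 7, 12]. Building a certificate from disjoint sensitive blocks is due to Nisan [13], and lowering the degree by querying a set that hits the monomials is an argument of Nisan and Smolensky (see [4]). Learning trees from membership queries is classical [11]. The lower bound uses the statistical query dimension [2, 14] and the designs of Kuperberg, Lovett and Peled [10].

### 1.1 Problem Setting

**Targets and Distributions** We identify a function $f:\{0,1\}^n\to\{0,1\}$ with its multilinear polynomial, which has integer coefficients. If $f$ is computed by a tree of depth at most $k$, this polynomial has degree at most $k$. Every $k$-junta is computed by such a tree. The learner receives independent examples $(x,f(x))$, and *learns $f$ exactly* if it outputs the polynomial of $f$.

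The *biases* of a product distribution are the numbers $\Pr[x_i=1]$. The distribution is *$\alpha$-bounded* if they all lie in $[\alpha,1-\alpha]$. We write $\mu_p$ for the distribution with all biases equal to $p$, and $\mathbb E_p$ for expectation under it. Logarithms are in base $2$.

**Statistical Queries** A statistical query (SQ) [9] with tolerance $\tau$ is a function $\psi:\{0,1\}^n\times\{0,1\}\to[-1,1]$. It is answered by any number within $\tau$ of $\mathbb E\,\psi(x,f(x))$. An SQ algorithm accesses the target only through such queries. It has *complexity* at most $s$ if it makes at most $s$ queries, each with tolerance at least $1/s$.

### 1.2 Results

We prove an upper bound for one distribution, and a lower bound for all bounded product distributions.

**Learning under an Explicit Distribution** For $k\ge2$ let
$$p_k=\frac{1+\sqrt{1-1/k}}{4}\in\Big[\frac12-\frac1{4k},\ \frac12\Big).$$

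**Theorem 1.** *There is an algorithm with the following guarantee. For every $k\ge2$ and every decision tree $f$ of depth at most $k$, given $k^{O(k)}\log(n/\delta)$ examples from $\mu_{p_k}$, it runs in time $k^{O(k)}\mathrm{poly}(n,\log\frac1\delta)$ and learns $f$ exactly with probability at least $1-\delta$. It can be implemented as an SQ algorithm whose complexity obeys the same bound as the running time.*

The bias depends on the depth bound but not on the target. Section 2.3 shows that such biases exist near every point of $(0,1)$, and that an error of $k^{-O(k)}$ in each bias is harmless.

**A Lower Bound for Every Product Distribution**

**Theorem 2.** *There is an absolute constant $c>0$ for which the following holds. Let $\alpha>0$, let $k$ be large enough in terms of $\alpha$, and let $n\ge2^k$. Let $\mathcal D$ be any $\alpha$-bounded product distribution on $\{0,1\}^n$. Every SQ algorithm that learns $k$-juntas under $\mathcal D$ to error $\frac16$, with probability at least $\frac12$, has complexity at least $k^{ck}$. This holds even if the algorithm knows $\mathcal D$.*

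Thus, for any constant $\alpha\le\frac38$, the SQ complexity of $(\log n)$-juntas under the easiest $\alpha$-bounded product distribution is $n^{\Theta(\log\log n)}$. The same holds for trees of depth $\log n$. Polynomial SQ complexity is possible under some such distribution if and only if $k=O(\log n/\log\log n)$.

### 1.3 Open Question

Theorem 2 concerns SQ algorithms only, and does not exclude faster algorithms of other kinds. Also, the bias in Theorem 1 changes with $k$, which leaves the following question.

**Open Question 1.** *Is there a single $p\in(0,1)$ such that, for all $k$, trees of depth $k$ are learnable under $\mu_p$ in time $k^{O(k)}\mathrm{poly}(n)$?*

## 2 Proofs

### 2.1 General Approach

Let $f$ be a tree of depth at most $k$. A *restriction* $w\in\{0,1,*\}^n$ fixes the coordinates with $w_i\ne*$ and leaves the others free. The restricted function $f_w$ is again a tree of depth at most $k$. Define
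$$P_w(y)=\mathbb E_y[f_w]=f_w(y,\dots,y).$$
This is an integer polynomial of degree at most $k$ that maps $[0,1]$ into $[0,1]$.

The first lemma says that the values of these polynomials at a small bias suffice for learning.

**Lemma 1.** *Let $0<\varepsilon\le\frac1{4k}$ and $L=\lceil k\log(1/\varepsilon)\rceil$. Given an oracle that returns $P_w(\varepsilon)$ exactly, we can learn $f$ exactly with probability $1-\delta$, using $2^{O(k)}\mathrm{poly}(L,n,\log\frac1\delta)$ operations and oracle calls. Every queried restriction fixes at most $k^2L$ coordinates.*

Conditioning on this many coordinates by rejection sampling would be too expensive. The low degree of $f$ gives a cheaper estimator.

**Lemma 2.** *Let $p\in(0,1)$, let $V$ be the set of coordinates fixed by $w$, and let*
$$K_w(x)=\sum_{S\subseteq V,\ |S|\le k}\ \prod_{i\in S}\frac{(w_i-p)(x_i-p)}{p(1-p)}.$$
*Then $P_w(p)=\mathbb E_p[fK_w]$ and $|K_w(x)|\le\big(1+|V|/\min(p,1-p)\big)^k$.*

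For the lower bound we use the following form of the SQ dimension argument.

**Lemma 3.** *Let $\gamma\in[\frac15,\frac45]$, and let $f_1,\dots,f_F$ be Boolean functions with $|\mathbb E_{\mathcal D}[(f_a-\gamma)(f_b-\gamma)]|\le1/F$ for all $a\ne b$. For every SQ algorithm of complexity at most $F^{1/4}$, there are a target $f_a$ and a valid oracle for which the algorithm achieves error below $\frac15-F^{-1/4}$ with probability at most $10F^{-1/4}$.*

Two tasks then remain. For Theorem 1 we must turn an estimate of $P_w(p)$ into the exact value of $P_w(\varepsilon)$, which we do in Section 2.3. For Theorem 2 we must construct many nearly uncorrelated juntas, which we do in Section 2.4.

### 2.2 Proof of the basic lemmas

*Proof (of Lemma 1).* The function $f_w$ is constant if and only if $P_w(\varepsilon)\in\{0,1\}$. Also, an input from $\mu_\varepsilon$ follows the all-zero path of the tree of $f_w$ with probability at least $1-k\varepsilon\ge\frac34$. So rounding $P_w(\varepsilon)$ gives $f_w(0)$. Write $1_T$ for the indicator vector of a set $T$.

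*Step 1: finding a sensitive block.* Given a non-constant restriction $g$ of $f$, we find a set $T$ of at most $L$ free coordinates with $g(1_T)\ne g(0)$. Replacing $g$ by $1-g$ if needed, assume $g(0)=0$. Let
$$\Phi(T)=\mathbb E_\varepsilon[g\mid x_i=1\text{ for all }i\in T].$$
The oracle gives $\Phi(T)$, and rounding it gives $g(1_T)$. Some reachable leaf of $g$ is labeled $1$, so $\Phi(\emptyset)\ge\varepsilon^k$.

Start with $T=\emptyset$. While $g(1_T)=0$, add to $T$ the free coordinate $i\notin T$ that maximizes $\Phi(T\cup\{i\})$. To analyze one step, let $Y$ be the set of coordinates outside $T$ that the tree of $g$ reads on input $1_T$, so $|Y|\le k$. Every input that is $1$ on $T$ and satisfies $g$ has a $1$ in $Y$. Therefore
$$\Phi(T)\le\sum_{i\in Y}\varepsilon\,\Phi(T\cup\{i\})\le\tfrac14\max_i\Phi(T\cup\{i\}).$$
Each step multiplies $\Phi$ by at least $4$. Since $\Phi\le1$, the process stops within $L$ steps.

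*Step 2: hitting all monomials.* Given a non-constant restriction $g$, start with $W=\emptyset$. While $g$ with $W$ set to zero is non-constant, apply Step 1 to that function and add the resulting block to $W$. The blocks are disjoint, and each satisfies $g(1_T)\ne g(0)$. Hence each contains a coordinate on the all-zero path of $g$. There are therefore at most $k$ blocks, and $|W|\le kL$. At the end, setting $W$ to zero makes $g$ constant. This means that every non-constant monomial of $g$ contains a variable from $W$.

*Step 3: evaluating $f$ at any point $x$.* Start with $g=f$. While $g$ is non-constant, find $W$ as in Step 2 and fix the coordinates in $W$ according to $x$. This lowers the degree of $g$. After at most $k$ rounds, $g$ is the constant $f(x)$. The evaluation uses $O(k^2Ln)$ oracle calls, each fixing at most $k^2L$ coordinates.

*Step 4: interpolation.* Call a set $S$ *active* if it is contained in a monomial of $f$. An active set is a subset of the variables on some root-to-leaf path, so there are at most $4^k$ active sets. A set $S$ is active exactly when the partial derivative $\partial_Sf$ is a nonzero polynomial. In that case, since its degree is at most $k$, it is nonzero at a uniformly random point of the cube with probability at least $2^{-k}$.

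Each value of $\partial_Sf$ is a signed sum of $2^{|S|}$ values of $f$, which Step 3 provides. So we can test whether $S$ is active, with error probability at most $\delta/(4^kn)$, using $O(2^k\log(4^kn/\delta))$ random points. The test never accepts an inactive set.

Subsets of active sets are active. We therefore find all active sets by starting from $\emptyset$ and testing the one-element extensions of every set found, which takes at most $4^kn$ tests. The coefficient of the monomial $S$ is $\partial_Sf(0)$. ∎

*Proof (of Lemma 2).* Without the condition $|S|\le k$, the sum defining $K_w$ equals
$$\prod_{i\in V}\Big(1+\frac{(w_i-p)(x_i-p)}{p(1-p)}\Big)=\frac{\mathbf 1[x_V=w_V]}{\Pr_{\mu_p}[x_V=w_V]}.$$
The expectation of $f$ times this function is $P_w(p)$. The terms with $|S|>k$ contribute nothing, because every monomial of $f$ misses some $i\in S$ and $\mathbb E_p[x_i-p]=0$. For the bound, each factor has absolute value at most $1/\min(p,1-p)$, and there are at most $|V|^j$ sets of size $j$. ∎

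*Proof (of Lemma 3).* The Gram matrix of the functions $f_a-\gamma$ has absolute row sums at most $2$. Hence every function $\phi$ satisfies
$$\sum_a\mathbb E[\phi\cdot(f_a-\gamma)]^2\le2\,\mathbb E[\phi^2].\tag{1}$$
Let $\tau=F^{-1/4}$. The *default answer* to a query $\psi$ is $\mathbb E[(1-\gamma)\psi(x,0)+\gamma\psi(x,1)]$. The oracle gives this answer whenever it is within $\tau$ of the true value, and gives the true value otherwise. For the target $f_a$, the two differ by $\mathbb E[\phi\cdot(f_a-\gamma)]$, where $\phi=\psi(\cdot,1)-\psi(\cdot,0)$. By (1), the difference exceeds $\tau$ in absolute value for at most $8\sqrt F$ targets.

Fix the random bits of the algorithm, and let $h$ be its output when all answers are default answers. Then $h$ is also its output for all but $8F^{3/4}$ targets. The error of $h$ on $f_a$ is
$$\mathbb E[(1-\gamma)h+\gamma(1-h)]+\mathbb E[(1-2h)(f_a-\gamma)].$$
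The first term is at least $\frac15$. By (1), the second is below $-\tau$ for at most $2\sqrt F$ targets. So the algorithm succeeds on at most $10F^{3/4}$ targets. Averaging over its random bits completes the proof. ∎

### 2.3 Quadratic Biases

Call $p\in(0,1)$ *$(k,N)$-good* if it is a root of an integer polynomial $Ny^2-ay+b$, with $N>0$ and irreducible over $\mathbb Q$, whose other root $\varepsilon$ lies in $(0,\frac1{4k}]$. Both $Np\varepsilon$ and $N(1-p)(1-\varepsilon)$ are then positive integers. Hence
$$p,\ 1-p,\ \varepsilon\ \ge\ 1/N\qquad\text{and}\qquad N\ge4k.\tag{2}$$

**Lemma 4.** *Let $p$ be $(k,N)$-good, and let $P$ be an unknown integer polynomial of degree at most $k$ with $P(p),P(\varepsilon)\in[0,1]$. Given a number within $\frac13N^{-2k}$ of $P(p)$, we can compute $P(\varepsilon)$ exactly in time $N^{O(k)}$.*

Together with Lemmas 1 and 2, this gives the following.

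**Theorem 3.** *If $p$ is $(k,N)$-good, then trees of depth at most $k$ can be learned exactly under $\mu_p$, with probability $1-\delta$, from $N^{O(k)}\log(n/\delta)$ examples. The running time and the SQ complexity are $N^{O(k)}\mathrm{poly}(n,\log\frac1\delta)$.*

Theorem 1 is the case of the polynomial $16ky^2-8ky+1$. Its roots are $p_k$ and $\frac14\big(1-\sqrt{1-1/k}\big)\le\frac1{4k}$. They are irrational because $k(k-1)$ is not a square for $k\ge2$.

*Proof (of Lemma 4).* The numbers $\theta=Np$ and $\theta'=N\varepsilon$ are the roots of the monic integer polynomial $z^2-az+Nb$. Let $M=N^k$. The polynomial $M\cdot P(z/N)$ has integer coefficients. Reducing it modulo $z^2-az+Nb$ gives integers $A_0,A_1$ with
$$M\cdot P(p)=A_0+A_1\theta,\qquad M\cdot P(\varepsilon)=A_0+A_1\theta'.$$
Call an integer pair *admissible* if both right-hand sides lie in $[0,M]$. Since $|\theta-\theta'|=\sqrt{a^2-4Nb}\ge1$, an admissible pair has $|A_1|\le M$ and $|A_0|\le M(N+1)$. So all admissible pairs can be listed in time $N^{O(k)}$.

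Let $(e_0,e_1)$ be the difference of two distinct admissible pairs. The product $(e_0+e_1\theta)(e_0+e_1\theta')$ is an integer, and it is nonzero because $\theta$ and $\theta'$ are irrational. Its second factor has absolute value at most $M$, so $|e_0+e_1\theta|\ge1/M$.

The candidate values $(A_0+A_1\theta)/M$ are therefore at least $M^{-2}$ apart. The candidate nearest to the estimate identifies $(A_0,A_1)$, and hence $P(\varepsilon)$. All arithmetic and comparisons are done exactly in $\mathbb Q(\theta)$. ∎

*Proof (of Theorem 3).* Run the algorithm of Lemma 1 with failure probability $\delta/2$. To answer an oracle call $w$, estimate $P_w(p)=\mathbb E_p[fK_w]$ to within $\frac13N^{-2k}$ and apply Lemma 4. By (2), the restriction fixes at most $k^2L\le N^{O(1)}$ coordinates, and Lemma 2 gives $|K_w|\le N^{O(k)}$. So each call costs one statistical query of tolerance $N^{-O(k)}$.

One sample serves all the calls. Indeed, fix the random bits of the algorithm, and consider the calls it makes when every answer is correct. This sequence does not depend on the sample. By Hoeffding's inequality and a union bound, $N^{O(k)}\log(n/\delta)$ examples make all the corresponding estimates accurate with probability $1-\delta/2$. In that event, by induction, the actual run makes exactly these calls and receives the correct answers. ∎

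**Remark 1.** Good biases exist near every point. Let $N$ be prime and $\max(8k,3\sqrt N)\le a\le N$. The polynomial $Ny^2-ay+1$ has two roots in $(0,1)$. It is irreducible, since a rational root would be $1$ or $1/N$ and would force $a=N+1$. Its smaller root is at most $2/a$, so its larger root is $(k,N)$-good and lies within $2/a$ of $a/N$. Hence every constant in $(0,1)$ is within $O(1/k)$ of a $(k,O(k))$-good bias.

**Remark 2.** Each function $fK_w$ depends on at most $2^k+k^2L$ coordinates. Changing every bias by at most $\beta$ changes its mean by at most $N^{O(k)}\beta$. So for a suitable constant $C$, the same algorithm, with twice the estimation accuracy, works under every product distribution whose biases are within $N^{-Ck}$ of $p$.

### 2.4 Arbitrary Product Distributions

In this section $k$ is large enough in terms of $\alpha$, and constants in $O(\cdot)$ may depend on $\alpha$. Set
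$$t=4\lceil\log k\rceil,\qquad H=\lfloor k^{1/4}\rfloor,\qquad d=\Big\lfloor\frac{k}{500(t+1)}\Big\rfloor,\qquad J=\lceil\log^2k\rceil.$$

Under a constant bias other than $\frac12$, a parity of $k$ bits has correlation $2^{-O(k)}$ with each of them, which is too large for our purpose. The next lemma provides a substitute for parity at every bias.

**Lemma 5.** *For every $p\in[\alpha,1-\alpha]$ there are $g:\{0,1\}^k\to\{0,1\}$ and $\gamma\in[\frac15,\frac45]$ with the following property. If $z\in[0,1]^k$ satisfies $|z_i-p|\le2^{-k/2}$ for all but at most $t/4$ indices $i$, then $|g(z)-\gamma|\le k^{-k/7000}$.*

*Proof (of Theorem 2).* Since $n\ge2^k$, some interval of length $2^{-k/2}$ contains the biases of at least $2^{k/2-1}$ coordinates. Let $p$ be one of these biases, and take $g$ and $\gamma$ from Lemma 5. Choose a prime $q\in[2^{k/4},2^{k/4+1}]$, and index $kq$ of these coordinates by $[k]\times\mathbb F_q$. For each polynomial $\varphi$ over $\mathbb F_q$ of degree less than $t/4$, define the junta
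$$f_\varphi(x)=g\big(x_{(1,\varphi(1))},\dots,x_{(k,\varphi(k))}\big).$$
There are $q^{t/4}\ge k^{k/4}$ such polynomials, and any two of the juntas share fewer than $t/4$ coordinates.

Conditioned on their shared coordinates, two of these juntas are independent, and the conditional mean of each is $g(z)$ for some $z$ as in Lemma 5. Hence, for $\varphi\ne\varphi'$,
$$|\mathbb E_{\mathcal D}[(f_\varphi-\gamma)(f_{\varphi'}-\gamma)]|\le k^{-k/3500}.$$
Now apply Lemma 3 to $F=\lfloor k^{k/3500}\rfloor$ of the juntas. ∎

To prove Lemma 5, we first choose the number $b_j$ of inputs of Hamming weight $j$ on which $g$ equals $1$. Encode these numbers as $B(u)=\sum_jb_ju^j$, and write $\lambda_j=b_j/\binom kj$ and $\nu_j=(k-j)\binom kj$. Define
$$\Delta B=(1+u)B'-kB=\sum_{j=0}^{k-1}(\lambda_{j+1}-\lambda_j)\,\nu_j\,u^j.\tag{3}$$
With $u=y/(1-y)$, the mean of $g$ and its derivative are
$$\mathbb E_y[g]=(1-y)^kB(u),\qquad \frac{\mathrm d}{\mathrm dy}\,\mathbb E_y[g]=(1-y)^{k-1}\,\Delta B(u).\tag{4}$$
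We will make the mean nearly constant around $p$ by forcing $\Delta B$ to be divisible by a high power of a polynomial that is very small at $p/(1-p)$. Below, $\|\cdot\|_1$ denotes the sum of the absolute values of the coefficients.

**Lemma 6.** *Let $m$ be a non-constant integer polynomial of degree at most $d$, with coefficients in $[-H,H]$ and $m(0)\ne0$. Let $\Gamma=k(k-1)\cdots(k-t+1)$. There is a polynomial $B=\sum_{j=J}^{k-J}b_ju^j$ such that $m^t$ divides $\Delta B$, and for $J\le j\le k-J$ the coefficient $b_j$ is an integer multiple of $\Gamma$ with $\frac14\le\lambda_j\le\frac34$.*

*Proof.* Call a real polynomial $B$ of degree at most $k$ *flat* if $m^t$ divides $\Delta B$. Let $v=m^{t+1}$ and $D=\deg v\le k/500$. The flat polynomials form a vector space, which contains $(1+u)^k$ and all multiples of $v$ of degree at most $k$. Note that $\|v\|_1$, $\|m^t\|_1$ and $\Gamma$ are all $k^{O(\log k)}$. We construct a real solution and then round it inside this space.

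*Step 1: a real solution.* Let $\tilde v=v/v(0)$ and $R=4(t+1)H$. For complex $u$ with $|u|\le1/R$ we have
$$|m(u)/m(0)-1|\le\frac{H}{R-1}\le\frac1{2(t+1)},$$
and so $\frac12\le|\tilde v(u)|\le2$. By Cauchy's estimate, the coefficients of $u^l$ in $\tilde v$ and in $1/\tilde v$ are at most $2R^l$ in absolute value.

Let $\Theta$ be the power series $(1+u)^k/\tilde v$ truncated to degrees below $J$, and let $E=\tilde v\,\Theta$. Then $E$ is a multiple of $v$, has degree less than $k/4$, and agrees with $(1+u)^k$ in degrees below $J$. We claim that its other coefficients satisfy
$$|E_j|\le\tfrac18\tbinom kj\qquad(j\ge J).\tag{5}$$

Let $c_h=\binom khR^{-h}$. For $h+1\le\sqrt k$ we have $c_{h+1}/c_h\ge\sqrt k/(2R)\ge k^{1/5}$. Therefore, for $i<J$,
$$|\Theta_i|\le2R^i\sum_{h\le i}c_h\le4R^ic_{J-1}.$$
For $J\le j\le\sqrt k$ this gives $|E_j|\le8JR^jc_{J-1}\le8Jk^{-1/5}\binom kj$. For $\sqrt k<j\le k/4$ it gives $|E_j|\le4\|v\|_1\binom k{J-1}=2^{O(\log^3k)}$, whereas $\binom kj\ge2^{\sqrt k}$. This proves (5).

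Apply the same construction to the reversed polynomial $u^{\deg m}m(1/u)$, obtaining $\hat E$, and put $\bar E=u^k\hat E(1/u)$. Then $\bar E$ is a multiple of $v$, is supported in degrees above $3k/4$, and agrees with $(1+u)^k$ in degrees above $k-J$. The polynomial
$$B^*=\tfrac12\big((1+u)^k-E-\bar E\big)$$
is flat and is supported in $[J,k-J]$. By (5), its ratios $\lambda_j$ in this range lie in $[\frac7{16},\frac9{16}]$.

*Step 2: a decomposition.* Let $r=\lfloor k/2\rfloor$, and let $\mathcal K$ be the space of flat polynomials supported in $[r,r+D]$. Since $v(0)\ne0$, the monomial $u^r$ is invertible modulo $v$. So some real polynomial $B^\circ$ supported in $[r,r+D-1]$ is congruent to $B^*$ modulo $v$. It differs from $B^*$ by a multiple of $v$, so it lies in $\mathcal K$. As $B^*-B^\circ$ is supported in $[J,k-J]$, there are real numbers $s_j$ with
$$B^*=B^\circ+\sum_{j=J}^{k-J-D}s_j\,u^jv.\tag{6}$$

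*Step 3: a spanning set for $\mathcal K$.* Let $I=\{r-1,\dots,r+D\}$. For a polynomial $C=\sum_{h\in I}C_hu^h$ define
$$Z(C)=\sum_{h\in I}\frac{C_h}{\nu_h},\qquad \Psi(C)=\sum_{i=r}^{r+D}\binom ki\Big(\sum_{h<i}\frac{C_h}{\nu_h}\Big)u^i.$$
By (3), $\Delta$ is a bijection from the polynomials supported in $[r,r+D]$ to the polynomials supported in $I$ with $Z(C)=0$, and $\Psi$ is its inverse.

Since $m(0)\ne0$, the multiples of $m^t$ supported in $I$ are spanned by those polynomials $u^jm^t$ that are supported in $I$. We have $1/\nu_h=\int_0^\infty u^h(1+u)^{-k-1}\,\mathrm du$, and $t$ is even. Hence for these $j$,
$$Z_j:=Z(u^jm^t)=\int_0^\infty\frac{u^jm(u)^t}{(1+u)^{k+1}}\,\mathrm du>0.$$
Because no $Z_j$ vanishes, the kernel of $Z$ on this span is spanned by the combinations $Z_{j+1}u^jm^t-Z_ju^{j+1}m^t$ of consecutive elements. So $\mathcal K$ is spanned by at most $k$ polynomials
$$G_j=Z_{j+1}\,\Psi(u^jm^t)-Z_j\,\Psi(u^{j+1}m^t)\in\mathcal K.$$

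*Step 4: clearing denominators.* Let $\ell=\lfloor k/200\rfloor$. Choose an interval $I'\subseteq[1,k]$ of $\ell$ consecutive integers that contains $h$ and $k-h$ for all $h\in I$. Let $\Lambda$ be the least common multiple of the elements of $I'$.

The exponent of a prime $\pi$ in $\binom ki$ is
$$\sum_{e\ge1}\Big(\Big\lfloor\frac k{\pi^e}\Big\rfloor-\Big\lfloor\frac i{\pi^e}\Big\rfloor-\Big\lfloor\frac{k-i}{\pi^e}\Big\rfloor\Big).$$
Each term is $0$ or $1$, and it is the same for all $i\in I$ unless $I'$ contains a multiple of $\pi^e$. So $\Lambda\binom ki/\binom kh$ is an integer for all $i,h\in I$. Exchanging $i$ and $h$ shows that $\binom ki/\binom kh\le\Lambda$. Since $k-h$ divides $\Lambda$, the number $\Lambda^2\binom ki/\nu_h$ is an integer between $1$ and $\Lambda^3$.

It follows that $\Lambda^2\binom krZ_j$ and the coefficients of $\Lambda^2\Psi(u^jm^t)$ are integers of absolute value at most $\Lambda^3\|m^t\|_1$. Thus $\tilde G_j=\Lambda^4\binom krG_j$ has integer coefficients of absolute value at most $2\Lambda^6\|m^t\|_1^2$.

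To bound $\Lambda$, note that a prime power $\pi^e>\ell$ with a multiple in $I'$ contributes $1$ to the exponent of $\pi$ in $\binom{\max I'}{\ell}$. Using the standard bound $\mathrm{lcm}(1,\dots,\ell)\le4^\ell$, we get
$$\Lambda\le\binom k\ell\,\mathrm{lcm}(1,\dots,\ell)\le(11k/\ell)^\ell\le2^{k/16}.$$
So the coefficients of $\tilde G_j$ are at most $2^{k/2}$ in absolute value.

*Step 5: rounding.* By (6) and Step 3, $B^*$ is a real linear combination of the flat integer polynomials $u^jv$ and $\tilde G_j$. Round each coefficient of this combination to the nearest multiple of $\Gamma$, and call the result $B$. It is flat, it is supported in $[J,k-J]$, and its coefficients are multiples of $\Gamma$.

Rounding the terms $u^jv$ changes the coefficient of $u^i$ by at most $\Gamma\|v\|_1=k^{O(\log k)}$, while $\binom ki\ge\binom kJ\ge k^{J/2}$ for $J\le i\le k-J$. Rounding the terms $\tilde G_j$ changes it by at most $\Gamma k2^{k/2}$, and only for $i\in[r,r+D]$, where $\binom ki\ge2^{0.9k}$. So each $\lambda_i$ changes by at most $\frac18$, and stays in $[\frac14,\frac34]$. ∎

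It remains to choose which inputs of each weight satisfy $g$. A family of distinct $j$-subsets of $[k]$ is a *$t$-design* if all $t$-subsets of $[k]$ are contained in the same number of its members. We use the following consequence of [10, Theorem 1.4].

**Fact 1.** *There is an absolute constant $c_0$ such that the following holds for all $1\le t\le j\le k$ and all integers $b$. If $b\binom js/\binom ks$ is an integer for $1\le s\le t$, and $\min\big(b,\binom kj-b\big)\ge(c_0k/t)^{c_0t}$, then there is a $t$-design consisting of exactly $b$ subsets of $[k]$ of size $j$.*

*Proof (of Lemma 5).* Let $u_0=p/(1-p)\in[\alpha,1/\alpha]$ and $\eta=k^{-d/5}$. There are $(H+1)^{d+1}$ polynomials of degree at most $d$ with coefficients in $\{0,\dots,H\}$, and their values at $u_0$ lie in $[0,(d+1)H\alpha^{-d}]$. By the pigeonhole principle, two of these values differ by at most $(d+1)(\alpha H)^{-d}$. Let $m$ be the difference of the two polynomials, divided by the largest power of $u$ that divides it. Then $m(0)\ne0$ and
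$$|m(u_0)|\le(d+1)(\alpha^2H)^{-d}\le\eta.$$
In particular, $m$ is non-constant. Take $B$ from Lemma 6.

For $J\le j\le k-J$, the number $b_j$ satisfies the conditions of Fact 1. Indeed, $\Gamma$ divides $b_j$, and both $b_j$ and $\binom kj-b_j$ are at least $k^{J/2}/4$. For each such $j$ choose a $t$-design with $b_j$ sets of size $j$, and let $g$ be the indicator function of the union of these designs.

Let $P(y)=\mathbb E_y[g]$ and $\gamma=P(p)$. Under $\mu_p$ the Hamming weight lies in $[J,k-J]$ with probability $1-o(1)$, so $\gamma\in[\frac15,\frac45]$. Expand $g$ around $(p,\dots,p)$:
$$g(z)=\gamma+\sum_{S\ne\emptyset}g_S\prod_{i\in S}(z_i-p).\tag{7}$$
Each $g_S$ is a signed sum of the $2^{|S|}$ conditional means $\mathbb E_p[g\mid x_S]$, so $|g_S|\le2^k$.

Suppose $|S|\le t$. A $t$-design is also an $s$-design for every $s\le t$. By inclusion–exclusion, the number of its members that meet $S$ in a given subset $S'$ depends only on $|S|$ and $|S'|$. Hence $g_S$ depends only on $s=|S|$. Setting every $z_i=y$ in (7) shows that the coefficient of $(y-p)^s$ in $P$ is $\binom ksg_S$.

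We now bound these coefficients. Write $\Delta B=m^tQ$. Recall that the Mahler measure $\mathrm M$ is multiplicative, is at least $1$ on nonzero integer polynomials, and satisfies $\mathrm M(Q)\le\|Q\|_1\le2^{\deg Q}\,\mathrm M(Q)$. Hence $\|Q\|_1\le2^k\|\Delta B\|_1=2^{O(k)}$.

For complex $y$ with $|y-p|\le\eta$, the point $u=y/(1-y)$ satisfies $|u|\le2/\alpha$ and $|u-u_0|\le2\eta/\alpha^2$. So $|m(u)|\le2^{O(d)}\eta$ and $|Q(u)|\le2^{O(k)}$. By (4), $|P'(y)|\le2^{O(k)}\eta^t$ on this disc. For $1\le|S|\le t/2$, Cauchy's estimate now gives
$$|g_S|\le2^{O(k)}\eta^{t/2}\le2^{O(k)}k^{-k/6000}.$$

Finally, let $z$ be as in the lemma. Every factor $z_i-p$ has absolute value at most $1$, so the last estimate bounds each term of (7) with $|S|\le t/2$. A term with $|S|>t/2$ has at least $t/4\ge\log k$ factors of absolute value at most $2^{-k/2}$, so it is at most $2^kk^{-k/2}$ in absolute value. Summing the fewer than $2^k$ terms gives $|g(z)-\gamma|\le k^{-k/7000}$. ∎
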